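# An exponential gap between state-only and law-dependent delay feedback for McKean-Vlasov equations with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Yuan showed that a globally Lipschitz McKean-Vlasov equation with common noise can be kept bounded in mean square by a delay feedback that ignores the conditional law, provided the delay is small. We show that ignoring the law can shorten the tolerable delay exponentially, whatever controller is used. We construct a globally Lipschitz equation in $\mathbb R^5$ with additive common noise of small intensity $e^{-\ell}$. The largest delay at which it can be kept bounded in mean square is $\ell+O(1)$ if the law is observed, and $\frac12\log(\ell\log\ell)+O(1)$ if only the state is observed. The second value is optimal among all locally square-integrable controls that depend on the delayed path of the state, including nonlinear and randomized ones. A linear feedback with periodic gain attains it. For a variant whose coefficients vanish at the origin, the same two values govern exponential stabilization from bounded initial values by controls that start to act only after the delay has elapsed.

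## 1 Introduction

When many weakly interacting particles share a noise $W^0$, a typical particle is described in the limit by a McKean-Vlasov stochastic differential equation (MV-SDE) with common noise [4]. With a control $u$ in the drift, it reads
$$
dX(t)=\big(f(X(t),\mu_t)+u(t)\big)dt+g(X(t),\mu_t)\,dW_t+g^0(X(t),\mu_t)\,dW^0_t, \tag{1.1}
$$
where $\mu_t=\mathcal L^1(X(t))$ is the law of $X(t)$ conditional on the common noise.

A real controller reacts with a lag $\tau$. For classical SDEs, stabilization by delay feedback is studied in [15, 10]. For MV-SDEs, Wu, Hu, Gao and Yuan [19] designed a feedback that uses both the state and its law. Chen, Li and Yuan [6] then showed that the law is not needed when $\tau$ is small. For globally Lipschitz coefficients and a suitable gain $\alpha$, their control $-\alpha X(t-\tau)$ makes (1.1) bounded in mean square, and exponentially stable if the coefficients vanish at the origin.

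These conditions are only sufficient. Necessary and sufficient conditions are known for linear equations whose controller has complete delayed information [20, 13]. Without common noise the law can be computed in advance, so observing it brings nothing; see [1] for the linear-quadratic case. For agents with a hidden common state, [2] gives a finite-horizon dynamic programming principle. None of these works says how much delay is lost by not observing the law.

This paper shows that the loss can be exponential. We construct equations in $\mathbb R^5$ with a small parameter $\varepsilon=e^{-\ell}$ and Lipschitz constants independent of $\varepsilon$. All controls are locally square integrable. The results are as follows.

- For an equation with additive common noise $\varepsilon\,dW^0$, the largest delay compatible with mean-square boundedness is $\ell+O(1)$ for law-dependent controls and $\frac12\log(\ell\log\ell)+O(1)$ for state-only controls. This holds for every admissible initial value (Theorem 4.1).
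- For a variant whose coefficients vanish at the origin, the same two values govern mean-square exponential stabilization. Here the initial values are bounded and the controls vanish on $[0,\tau)$ (Theorem 5.1).
- Consequently, no state-only design can in general raise the delay bounds of [6] to a fixed fraction of the delay that law-dependent feedback tolerates. For stabilization this is subject to the restrictions just stated (Example 5.1).

There are two obstacles. First, nonlinear strategies can beat linear ones in decentralized problems [18], so a linear analysis is not enough. We compare two realizations of the common noise by the Chapman-Robbins inequality [5]. Weighing instability against information in this way is in the spirit of [16, 7]. Second, the control acts on every coordinate with no amplitude constraint, so a large cost need not cause unbounded growth. We therefore build a Lipschitz reservoir that accumulates the cost and that a sufficiently delayed control can drain only at a bounded rate.

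The matching controllers are of known types: the predictor of [14] and the act-and-wait gain of [11].

Section 2 defines the classes of controls. Section 3 gives the equation and the lower bounds. Sections 4 and 5 treat boundedness and stabilization, and Section 6 concludes.

## 2 Preliminaries

We use the setting of [6]. The Brownian motions $W^0$ and $W$ live on filtered spaces $(\Omega^0,\mathcal F^0,(\mathcal F^0_t),\mathbb P^0)$ and $(\Omega^1,\mathcal F^1,(\mathcal F^1_t),\mathbb P^1)$. Their product, with the usual augmentation, is $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. Integration over $\Omega^1$ is denoted by $\mathbb E^1$; it is the conditional expectation given $\mathcal F^0$. An initial value $X(0)$ is *admissible* if it is $\mathcal F^0_0$-measurable and square integrable, and this is always assumed. We write $\mathbb W_2$ for the Wasserstein distance on $\mathcal P_2(\mathbb R^d)$.

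**Assumption 1.** The coefficients $f,g,g^0$ are Lipschitz for the distance $|x-x'|+\mathbb W_2(\mu,\mu')$.

A *control* is a progressively measurable $\mathbb R^d$-valued process with $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$. Under Assumption 1, the usual contraction argument [4, Proposition 2.8] gives a unique solution of (1.1), with $\mathbb E\sup_{t\le T}|X(t)|^2<\infty$.

**Definition 2.1.** A control belongs to $\mathcal U_\tau$ if $u(t)$ is $\mathcal F_{(t-\tau)^+}$-measurable for every $t$. It belongs to $\mathcal S_\tau$, and is called *state-only*, if every $u(t)$ is measurable for the completed $\sigma$-field generated by
$$
\zeta^0,\qquad \zeta^1,\qquad X(s)\ \ \text{for } 0\le s\le (t-\tau)^+ .
$$
Here $\zeta^i$ is a real $\mathcal F^i_0$-measurable random variable, so shared and private randomization are allowed.

We have $\mathcal S_\tau\subset\mathcal U_\tau$, and both classes shrink as $\tau$ grows. The class $\mathcal S_\tau$ contains every control of the form $u(t,X(t-\tau))$ considered in [6]. The class $\mathcal U_\tau$ also contains the feedbacks that use the delayed law.

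We need three standard Gaussian facts [3].

**Lemma 2.1.**

(i) Let $B$ be a Brownian motion on $[0,s]$ and $\Upsilon$ an independent random element. Let $N,N'$ be continuous paths with $N-N'=\int_0^\cdot\psi\,dr$, where $\psi\in L^2(0,s)$. If $F(\Upsilon,N+B)$ is square integrable, then
$$
|\mathbb EF(\Upsilon,N+B)-\mathbb EF(\Upsilon,N'+B)|^2\le\big(e^{\|\psi\|_{L^2}^2}-1\big)\,\mathbb EF(\Upsilon,N+B)^2 .
$$

(ii) Let $\xi$ be a centred Gaussian vector in a separable Hilbert space, with covariance $\Sigma$. If $0\le2\theta\|\Sigma\|<1$, then $\log\mathbb Ee^{\theta|\xi|^2}\le\theta\operatorname{tr}\Sigma/(1-2\theta\|\Sigma\|)$.

(iii) There is a universal $c>0$ such that every nonzero centred Gaussian vector in a separable Banach space satisfies $\mathbb E\exp(c\|\xi\|^2/\mathbb E\|\xi\|^2)\le2$.

Part (i) is the Chapman-Robbins inequality. It follows from Cauchy-Schwarz, because the Cameron-Martin density has variance $e^{\|\psi\|^2}-1$. Part (ii) follows by diagonalizing $\Sigma$, and (iii) is Fernique's theorem.

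## 3 The controlled system and the lower bounds

Let $0<\varepsilon\le1/16$, and put
$$
\ell=\log(1/\varepsilon),\qquad \tau_\varepsilon=\tfrac12\log(\ell\log\ell).
$$
Write points of $\mathbb R^5=\mathbb R\times\mathbb C^2$ as $x=(y,z)$ with $z=(z_1,z_2)$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Define $M=|z_1|^2\vee|z_2|^2$, $q=|z_1|^2-|z_2|^2$ and, for $j=1,2$,
$$
p_j=\frac{M-|z_j|^2+y^2-3}{12\,(1+|x|^2)}\,z_j,\qquad n_j=\Big(\frac{|x|}2-|z_j|\Big)^+ .
$$
Put $p=(p_1,p_2)$ and $n=(n_1,n_2)$. The same letters denote these functions evaluated along the solution.

Let $W=(B,B^1,B^2,\tilde B^1,\tilde B^2)$ and let $W^0$ be scalar. The state $X=(Y,Z)$, controlled by $u=(u_0,u_1,u_2)$, solves
$$
dY=(-Y+2\,\mathbb E^1Y+u_0)\,dt+\sigma_t\,(dB+\varepsilon\,dW^0), \tag{3.1}
$$
$$
dZ_j=(-Z_j+p_j+u_j)\,dt+\sqrt2\,iZ_j\,dB^j+n_j\,d\tilde B^j,\qquad j=1,2. \tag{3.2}
$$
Here $\sigma_t=\sigma(\mu_t)$ for a 1-Lipschitz function $\sigma:\mathcal P_2(\mathbb R^5)\to[0,1]$. For the boundedness theorem we take $\sigma\equiv1$.

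The conditional mean $m=\mathbb E^1Y$ is unstable, while $Y-m$ is stable. The pair $Z$ is the reservoir. Without $p$, $n$ and $u$, each $Z_j$ turns randomly on a circle. The drift $p$ fills the reservoir at a rate governed by $Y^2$, drains it at a bounded rate, and lifts the smaller modulus towards the larger. A delayed control cannot push $Z$ inwards without unbalancing the moduli, and the lifting then undoes the gain. The noise $n_j$ acts only where $z_j$ is too small for $p_j$ to do this work.

**Lemma 3.1.** System (3.1)-(3.2) satisfies Assumption 1 with an absolute Lipschitz constant. Moreover,
$$
|p|^2\le|z||p|\le1+|q|+y^2, \tag{3.3}
$$
$$
2\langle z,p\rangle-12|p|^2+|n|^2\ge\tfrac1{96}\big(1+|q|+y^2+|n|^2\big)-2. \tag{3.4}
$$

**Proof.** Write $p_j=\frac1{12}(\lambda_j-\lambda_0)z_j$, where
$$
\lambda_j=\frac{M-|z_j|^2+y^2}{1+|x|^2}\in[0,1],\qquad \lambda_0=\frac3{1+|x|^2}\in(0,3].
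$$
These functions are locally Lipschitz with gradients $O(1/(1+|x|))$, so $p$ is Lipschitz. The other coefficients are clearly Lipschitz. The bounds $|p|\le|z|/4$ and $|z||p|\le(|q|+y^2+3)/12$ give (3.3).

Since $(\lambda_j-\lambda_0)^2\le\lambda_j+3\lambda_0$,
$$
2\langle z_j,p_j\rangle-12|p_j|^2+n_j^2\ge\tfrac1{12}\lambda_j(|z_j|^2+n_j^2)+\tfrac{11}{12}n_j^2-\tfrac5{12}\lambda_0|z_j|^2 .
$$
We also have $|z_j|^2+n_j^2\ge|x|^2/8$, $\ \lambda_j|x|^2\ge M-|z_j|^2+y^2-1$ and $\lambda_0|z|^2\le3$. Summing over $j$ gives (3.4). ∎

The next lemma shows that the reservoir retains the cost $\int Y^2dt$, even against a controller with complete delayed information.

**Lemma 3.2.** There are absolute constants $h\ge2$ and $C_0\ge1$ such that, for every $u\in\mathcal U_h$, almost surely for all $T\ge0$,
$$
|Z(0)|^2+\int_0^T\mathbb E^1Y^2\,dt\le C_0\Big(\mathbb E^1|Z(T)|^2+T+\int_0^h\mathbb E^1|u|^2dt\Big). \tag{3.5}
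$$

**Proof.** By continuity it suffices to treat a fixed $T$. The letter $C$ denotes absolute constants, independent of $h\ge2$. Let $\mathbb E_s$ be the conditional expectation given $\mathcal F^0\vee\mathcal F_s$; in this larger filtration $W$ is still a Brownian motion. Put
$$
v_j(t)=\int_0^te^{-(t-r)}u_j(r)\,dr,\qquad v=(v_1,v_2),\qquad S=Z-v .
$$
Then $v(t)$ is $\mathcal F_{(t-h)^+}$-measurable, and
$$
dS_j=(-S_j+p_j)\,dt+\sqrt2\,iZ_j\,dB^j+n_j\,d\tilde B^j. \tag{3.6}
$$
Set $Z(t)=Z(0)$ for $t<0$, and define the almost surely finite quantities
$$
J=\int_0^T\mathbb E^1\big(1+|q|+Y^2+|n|^2+|v|^2\big)dt,\qquad
A=\int_0^T\mathbb E^1|Z(t-h)||v(t)|\,dt,
$$
and $U=\int_0^h\mathbb E^1|u|^2dt$. Note that $\int_0^h\mathbb E^1|v|^2dt\le U$, and that $2\mathbb E^1|v(t)|^2\le U$ for $t\le h$.

*Step 1: the rotating frame.* Let $\chi_j(t)=\exp(-\sqrt2\,iB^j_t)$, with $\chi_j=1$ for $t<0$. Put $\hat Z_j=\chi_jZ_j$ and $\hat S_j=\chi_jS_j$. Itô's formula gives
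$$
\begin{aligned}
d\hat Z_j&=\chi_j\big[(u_j+p_j)\,dt+n_j\,d\tilde B^j\big],\\
d\hat S_j&=\chi_j\big[(p_j+2v_j)\,dt+\sqrt2\,iv_j\,dB^j+n_j\,d\tilde B^j\big].
\end{aligned} \tag{3.7}
$$
Hence, for $0\le s\le t\le s+h$,
$$
\mathbb E^1|\hat S(t)-\hat S(s)|^2\le Ch\int_s^t\mathbb E^1\big(|p|^2+|v|^2+|n|^2\big)dr. \tag{3.8}
$$
Since $\hat Z_j=\hat S_j+\chi_jv_j$, (3.3) and (3.8) give, for $0\le\delta\le h$,
$$
\int_0^T\mathbb E^1|\hat Z(t)-\hat Z(t-\delta)|^2dt\le Ch^2J. \tag{3.9}
$$
As $|\hat Z|=|Z|$, Cauchy-Schwarz and (3.3) then yield
$$
\int_0^T\mathbb E^1|Z(t-\delta)||v(t)|\,dt\le A+ChJ,\qquad
\int_0^T\mathbb E^1|Z(t-\delta)||p(t)|\,dt\le ChJ. \tag{3.10}
$$

*Step 2: the energy balance.* By (3.6),
$$
\mathbb E^1|S(T)|^2=|Z(0)|^2+\int_0^T\mathbb E^1\big(4\langle S,v\rangle+2|v|^2+2\langle S,p\rangle+|n|^2\big)dt .
$$
We have $2\langle S,p\rangle\ge2\langle Z,p\rangle-\frac12|v|^2-2|p|^2$. In the term $\langle S,v\rangle$ we may replace $S(t)$ by
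$$
\mathbb E_sS(t)=e^{-(t-s)}S(s)+\int_s^te^{-(t-r)}\,\mathbb E_sp(r)\,dr,\qquad s=(t-h)^+. \tag{3.11}
$$
Therefore
$$
4\mathbb E^1\langle S(t),v(t)\rangle\ge-4e^{-(t-s)}\mathbb E^1|S(s)||v(t)|-\tfrac12\mathbb E^1|v(t)|^2-8\int_s^te^{-(t-r)}\mathbb E^1|p|^2dr .
$$
The absolute value of the first term on the right integrates to at most $\frac12|Z(0)|^2+4U$ over $t\le h$, and to at most $4e^{-h}(A+J)$ over $h\le t\le T$. Thus
$$
\mathbb E^1|S(T)|^2\ge\tfrac12|Z(0)|^2+\int_0^T\mathbb E^1\big(|v|^2+2\langle Z,p\rangle-10|p|^2+|n|^2\big)dt-4U-4e^{-h}(A+J).
$$

In the other direction, we claim that
$$
\mathbb E^1|S(T)|^2\le2\mathbb E^1|Z(T)|^2+2\int_0^T\mathbb E^1|p|^2dt+U+Ce^{-h}J .
$$
For $T\le h$ this follows from $S=Z-v$. For $T>h$, put $s=T-h$. The variables $Z(T)$ and $S(T)$ have the same conditional variance under $\mathbb E_s$, so (3.11) gives
$$
\mathbb E^1|S(T)|^2\le\mathbb E^1|Z(T)|^2+2e^{-2h}\mathbb E^1|S(s)|^2+\int_s^T\mathbb E^1|p|^2dt .
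$$
By (3.8), $\mathbb E^1|S(s)|^2\le2\mathbb E^1|S(T)|^2+ChJ$. The claim follows because $4e^{-2h}\le\frac12$.

Combining the two bounds with (3.4), we obtain
$$
\tfrac12|Z(0)|^2+\tfrac1{96}J\le2\mathbb E^1|Z(T)|^2+2T+5U+Ce^{-h}(A+J). \tag{3.12}
$$

*Step 3: acting on $Z$ unbalances the moduli.* It remains to bound $A$. Fix $t\in[h,T]$, and put $s=t-h$, $a=Z(s)$ and $\pi_j(r)=\chi_j(r)/\chi_j(s)$. By (3.7),
$$
|Z_j(t)|^2-|a_j|^2=2\operatorname{Re}\Big(\bar a_j\int_s^t\pi_j\big[(u_j+p_j)dr+n_j\,d\tilde B^j\big]\Big)+|\hat Z_j(t)-\hat Z_j(s)|^2 .
$$
Subtract the identity for $j=2$ from the one for $j=1$, multiply by $\overline{\pi_1(t)}$, and apply $\mathbb E_s$. The integrals against $\tilde B^j$ drop out, being orthogonal to functionals of $B^1$. The control on $[s,t]$ is known at time $s$, and
$$
\mathbb E_s\big[\overline{\pi_1(t)}\,\pi_1(r)\big]=e^{-(t-r)},\qquad
\mathbb E_s\big[\overline{\pi_1(t)}\,\overline{\pi_1(r)}\big]=e^{-h}e^{-3(r-s)},
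$$
$$
\mathbb E_s\big[\overline{\pi_1(t)}\,\pi_2(r)\big]=\mathbb E_s\big[\overline{\pi_1(t)}\,\overline{\pi_2(r)}\big]=e^{-h}e^{-(r-s)} .
$$
The first expectation produces the term $\bar a_1\big(v_1(t)-e^{-h}v_1(s)\big)$. In the other three, substitute $u_j=\dot v_j+v_j$ and integrate by parts. This gives, for $j=1$,
$$
\begin{aligned}
|a_j||v_j(t)|\le{}&\mathbb E_s\Big[|q(s)|+|q(t)|+|\hat Z(t)-\hat Z(s)|^2+2|a|\int_s^t|p|\,dr\Big]\\
&+Ce^{-h}|a|\Big(|v(s)|+|v(t)|+\int_s^t|v|\,dr\Big).
\end{aligned}
$$
By symmetry the same holds for $j=2$. Since $|a|\le2|a_j|+|q(s)|^{1/2}$ for each $j$,
$$
|a||v(t)|\le2\sum_j|a_j||v_j(t)|+|q(s)|+|v(t)|^2 .
$$
Apply $\mathbb E^1$, integrate over $[h,T]$, and use (3.9) and (3.10). The times $t\le h$ contribute at most $h|Z(0)|^2+U$ to $A$. Hence
$$
A\le h|Z(0)|^2+U+Ch^2J+Che^{-h}(A+hJ).
$$
For large $h$ this gives $A\le Ch^2(|Z(0)|^2+U+J)$. Insert this in (3.12) and fix $h$ so large that the resulting factor $Ch^2e^{-h}$ is at most $1/200$. Then (3.5) follows. ∎

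We now bound the cost from below. The stopping time in the next lemma is needed only in Section 5.

**Lemma 3.3.** Let $\tau\ge2$, and let $\varrho\le\infty$ be an $(\mathcal F^0_t)$-stopping time with $\sigma_t=1$ for $t<\varrho$. There is an absolute constant $c_0>0$ such that, for all $T\ge0$,
$$
\mathbb E\int_0^{\varrho\wedge T}(1+Y^2)\,dt\ge c_0\Lambda\,\mathbb E[\varrho\wedge T]-\tau e^{2\tau}-\mathbb EY(0)^2 \tag{3.13}
$$
in each of the following cases:

(i) $u\in\mathcal U_\tau$ and $\Lambda=\varepsilon^2e^{2\tau}$;

(ii) $u\in\mathcal S_\tau$ and $\Lambda=\dfrac{e^{2\tau}}{\tau(\tau+\ell)}$.

**Proof.** Case (i) is the familiar bound by the prediction error; compare [17]. For $t\ge\tau$, the mean $m(t)$ is an $\mathcal F^0_{t-\tau}$-measurable variable plus $\varepsilon\int_{t-\tau}^te^{t-r}\sigma_r\,dW^0_r$. On $\{\varrho>t\}$ this integral agrees with a centred Gaussian variable that is independent of $\mathcal F^0_{t-\tau}$ and has variance $a^2=\varepsilon^2(e^{2\tau}-1)/2$. So
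$$
\mathbb P(|m(t)|\ge a,\ \varrho>t)\ge\tfrac14\mathbb P(\varrho>t-\tau)-\mathbb P(t-\tau<\varrho\le t).
$$
Integrating gives $\mathbb E\int_0^{\varrho\wedge T}m^2dt\ge a^2\big(\frac14\mathbb E[\varrho\wedge T]-\frac54\tau\big)$, which implies (3.13).

We prove case (ii) in four steps.

*Step 1: what the controller knows.* Put $v_0(t)=\int_0^te^{-(t-r)}u_0(r)\,dr$ and
$$
\bar v=\mathbb E^1v_0,\qquad V=\mathbb E^1v_0^2,\qquad w=m-\bar v,\qquad N(t)=2\int_0^tm\,dr+\varepsilon W^0_t .
$$
Before time $\varrho$ we have $dw=(w+2\bar v)\,dt+\varepsilon\,dW^0$.

Write (3.1) as $dY=(-Y+u_0)\,dt+dO$ with $O(0)=0$, so that $O=N+B$ before time $\varrho$. Let $\mathcal H_t$ be the completed $\sigma$-field generated by $\zeta^0,\zeta^1,X(0)$ and the paths of $O,B^j,\tilde B^j$ on $[0,t]$. If $X$ is $\mathcal H$-adapted on $[0,k\tau]$, then $u$ is $\mathcal H$-adapted on $[0,(k+1)\tau]$. So is $Y$, and so is $Z$ by Picard iteration, because (3.2) does not involve the law. By induction, there are measurable functions $F_t$ such that almost surely
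$$
v_0(t)=F_t\big(\zeta^0,X(0);\ \Upsilon;\ O|_{[0,(t-\tau)^+]}\big),\qquad \Upsilon=(\zeta^1,B^1,B^2,\tilde B^1,\tilde B^2). \tag{3.14}
$$

*Step 2: two realizations of the common noise.* Fix $t_0\ge0$. Let $\xi=W^0_{t_0+1}-W^0_{t_0}$ and $\kappa(t)=(t-t_0)^+\wedge1$. The variable $\xi$ is independent of the $\sigma$-field $\mathcal A$ generated by $\mathcal F^0_{t_0}$ and the path $W^0-\xi\kappa$.

Take two copies of the Polish-valued element $(\zeta^0,X(0),W^0,w,\bar v,V,\varrho)$ that are conditionally independent given $\mathcal A$. Mark the second by a prime. The copies agree up to time $t_0$, and $W^0-W^{0\prime}=\eta\kappa$, where $\eta=\xi-\xi'$ is $N(0,2)$ and independent of $\mathcal A$. Put $L=2(\tau+\ell)$ and
$$
E=\{1\le\eta\le2,\ \ \varrho\wedge\varrho'>t_0+L\}.
$$
With $c_1=\mathbb P(1\le\eta\le2)$, we have
$$
\mathbb P(E)\ge c_1\mathbb P(\varrho>t_0)-2\,\mathbb P(t_0<\varrho\le t_0+L). \tag{3.15}
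$$

Work on $E$ and measure time from $t_0$. Let $Q=w-w'$, $b=\bar v-\bar v'$ and $\psi=\frac d{dt}(N-N')$. On $[0,L]$,
$$
\dot Q=Q+2b+\varepsilon\eta\mathbf 1_{[0,1]},\qquad Q(0)=0,\qquad \psi=2Q+2b+\varepsilon\eta\mathbf 1_{[0,1]} .
$$
Put $I(t)=\|\psi\|_{L^2(0,t^+)}$. By (3.14) and Lemma 2.1(i),
$$
|b(t)|\le2\sqrt{V(t)}\;I(t-\tau)\qquad\text{whenever } I(t-\tau)\le1. \tag{3.16}
$$
This holds almost surely on $E$ for all $t\in[0,L]$, since the bound from Lemma 2.1(i) holds at rational times and both of its sides are continuous.

*Step 3: either the control is large or the copies separate.* We claim that on $E$,
$$
\int_0^L(V+Q^2)\,dt\ge2^{-12}e^{2\tau}/\tau. \tag{3.17}
$$
We may assume that $\int_0^LV\,dt\le2^{-12}e^{2\tau}/\tau$. Then $\beta=16e^{-\tau}\sqrt V$ satisfies $\|\beta\|_{L^2(0,L)}\le1/(4\sqrt\tau)$.

By (3.16), $b=0$ on $[0,\tau]$. So $Q(t)=\varepsilon\eta(1-e^{-1})e^t$ on $[1,\tau]$. Define $\tilde Q$ by this formula on $[0,1]$, and let $\tilde Q=Q$ on $[1,L]$. On $[0,1]$ we have $\psi=\varepsilon\eta(2e^t-1)\le4\tilde Q$. Since $\varepsilon\le1/16$, the inequalities
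$$
I(t-\tau)<8e^{-\tau}Q(t)<1 \tag{3.18}
$$
hold at $t=\tau$. Let $t^*$ be the first time in $(\tau,L]$ at which one of them fails, with $t^*=L$ if there is none.

On $[0,t^*)$, (3.16) gives $|b|\le\beta\tilde Q$. Hence $|\psi|\le(4+2\beta)\tilde Q$ and $|\frac d{dt}\log\tilde Q-1|\le2\beta$ there. By Cauchy-Schwarz,
$$
\Big|\log\frac{\tilde Q(t)}{\tilde Q(s)}-(t-s)\Big|\le\frac12\sqrt{\frac{t-s}\tau},\qquad0\le s\le t\le t^*. \tag{3.19}
$$
In particular, $\tilde Q(t^*-\tau-r)\le e^{1/2-\tau-3r/4}Q(t^*)$ for $0\le r\le t^*-\tau$. It follows that
$$
I(t^*-\tau)\le e^{1/2-\tau}Q(t^*)\big(4\sqrt{2/3}+\tfrac12\big)<7e^{-\tau}Q(t^*).
$$
So the first inequality in (3.18) still holds at $t^*$. If the second also held, we would have $t^*=L$, and (3.19) would give $Q(L)\ge\frac\varepsilon2e^{L/2}=\frac12e^\tau$, a contradiction.

Therefore $Q(t^*)=e^\tau/8$. By (3.19), $Q\ge e^{\tau-3/2}/8$ on $[t^*-1,t^*]$, which proves (3.17).

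*Step 4: summation.* Use $Q^2\le2w^2+2w'^2$ in (3.17), take expectations, and apply (3.15). Summing over $t_0=kL$ with $0\le k<\lfloor T/L\rfloor$ gives
$$
\mathbb E\int_0^{\varrho\wedge T}(V+w^2)\,dt\ge\frac{e^{2\tau}}{2^{14}\tau}\Big(\frac{c_1\mathbb E[\varrho\wedge T]}L-3\Big). \tag{3.20}
$$
The process $Y^\circ=Y-v_0$ solves $dY^\circ=(-Y^\circ+2m)\,dt+\sigma_t(dB+\varepsilon\,dW^0)$. By Itô's formula and Jensen's inequality,
$$
\mathbb E\int_0^{\varrho\wedge T}(Y^\circ)^2dt\le\mathbb EY(0)^2+\mathbb E\int_0^{\varrho\wedge T}(4Y^2+2)\,dt .
$$
Also $V+w^2\le\mathbb E^1\big(2Y^2+3(Y^\circ)^2\big)$. So the left side of (3.20) is at most $14\big(\mathbb EY(0)^2+\mathbb E\int_0^{\varrho\wedge T}(1+Y^2)\,dt\big)$, and (3.13) follows. ∎

**Theorem 3.1.** There are absolute constants $C_1,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $u\in\mathcal U_{\ell+C_1}\cup\mathcal S_{\tau_\varepsilon+C_1}$, and let $\varrho$ be as in Lemma 3.3. Then for all $T\ge0$,
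$$
\mathbb E|Z(0)|^2+\mathbb E[\varrho\wedge T]\le C_0\,\mathbb E|Z(\varrho\wedge T)|^2+C_0\,\mathbb E\int_0^h|u|^2dt+\mathbb EY(0)^2+C_\varepsilon, \tag{3.21}
$$
where $C_\varepsilon$ depends only on $\varepsilon$.

**Proof.** Choose $C_1>0$ with $c_0e^{2C_1}\ge2(C_0+2)$. Then choose $\varepsilon_0$ so that $h\le\tau_\varepsilon+C_1\le\log\ell$ for $\varepsilon\le\varepsilon_0$. Use Lemma 3.3(i) with $\tau=\ell+C_1$, or Lemma 3.3(ii) with $\tau=\tau_\varepsilon+C_1$. In both cases $\Lambda\ge e^{2C_1}/2$, so $c_0\Lambda\ge C_0+2$. Now apply (3.5) at the $\mathcal F^0$-measurable time $\varrho\wedge T$, take expectations, and insert (3.13). ∎

## 4 Boundedness control

We match Theorem 3.1 with two linear feedbacks. Both have $u_1=u_2=0$ and vanish on $[0,\tau)$. Their closed loops are well posed by the method of steps.

The *law-dependent feedback* is the predictor
$$
u_0(t)=-2\Big(e^\tau\,\mathbb E^1Y(t-\tau)+\int_{t-\tau}^te^{t-r}u_0(r)\,dr\Big),\qquad t\ge\tau, \tag{4.1}
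$$
with $\tau=\ell-1$. The *state-only feedback* is
$$
u_0(t)=-\alpha(t)\,Y(t-\tau), \tag{4.2}
$$
with $\tau=\tau_\varepsilon-3$. Its gain has period $P=\ell/4$, vanishes on $[0,P-\tau)$, and equals $\alpha_0=e^\tau/\tau$ on $[P-\tau,P)$.

We decrease $\varepsilon_0$ so that $\tau_\varepsilon-3\ge2\vee\frac14\log\ell$, and assume $\varepsilon\le\varepsilon_0$ from now on. For (4.2) we then have $e^{2\tau}/\tau\le\ell/100$, and in particular $P\ge4\tau$.

**Lemma 4.1.** Put $\mathbf W=(B,W^0)$. Under either feedback, and for any $\sigma$,
$$
Y(t)=\phi_0(t)Y(0)+\int_0^t\sigma_s\,\phi(t,s)\cdot d\mathbf W_s .
$$
The kernels are deterministic, independent of $\sigma$, and locally Lipschitz in $t$. There are $C$ and $\gamma\in(0,\frac16]$, depending only on $\varepsilon$, such that
$$
|\phi_0|+|\dot\phi_0|\le Ce^{-\gamma t},\qquad|\phi|+|\partial_t\phi|\le Ce^{-\gamma(t-s)}, \tag{4.3}
$$
$$
\int_a^b\!\!\int_0^t|\phi(t,s)|^2\,ds\,dt\le\tfrac34(b-a)+C,\qquad0\le a\le b. \tag{4.4}
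$$

**Proof.** Under (4.1), $u_0(t)=-2\,\mathbb E[m(t)\mid\mathcal F^0_{t-\tau}]$ for $t\ge\tau$. Hence
$$
\phi_0(t)=e^{\tau-|t-\tau|},\qquad\phi(t,s)=\big(e^{-(t-s)},\ \varepsilon\phi_0(t-s)\big).
$$
Thus (4.3) holds, and $\int_0^t|\phi|^2ds\le\frac12+\varepsilon^2e^{2\tau}<\frac34$.

Under (4.2), let $\phi_\pm(t,s)$ be the fundamental solutions of $\dot x=\pm x-\alpha(t)x(t-\tau)$. Splitting $Y$ into $Y-m$ and $m$ gives $\phi=(\phi_-,\varepsilon\phi_+)$ and $\phi_0=\phi_+(\cdot,0)$. Whenever $\alpha(t)\ne0$, the time $t-\tau$ lies in the waiting part of the same period. So a full period multiplies $x$ by $e^{\pm P}(1-e^{\tau\mp\tau})$. This factor is $0$ for the plus sign and has modulus below $e^{2\tau-P}<1$ for the minus sign. This proves (4.3).

The same computation shows that $0\le\phi_+(t,s)\le e^{t-s}$, and that $\phi_+(t,s)=0$ for $t\ge s+2P$. Therefore $\varepsilon^2\int_0^t\phi_+^2ds\le\varepsilon^2e^{4P}/2=\varepsilon/2$.

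Let $D(t)=\int_0^t\phi_-^2ds$, which is the variance of $Y-m$ when $\sigma\equiv1$. Suppose $D\le4\alpha_0^2$ at the start of a period, and measure time from there. Without control the variance would be at most $\frac12+4\alpha_0^2e^{-2t}$, which is at most $1$ for $t\ge P-2\tau$. The control adds at most $\alpha_0$ to the standard deviation. So $D\le(1+\alpha_0)^2\le4\alpha_0^2$ on $[P-\tau,P]$, and by induction these bounds hold in every period. The integral of $D$ over a period is thus at most
$$
\tfrac12P+2\alpha_0^2+4\tau\alpha_0^2\le\tfrac12P+5e^{2\tau}/\tau\le\tfrac7{10}P .
$$
Since $\frac7{10}+\frac\varepsilon2\le\frac34$, (4.4) follows. ∎

The next lemma shows that an average cost below $1$ is enough to keep the reservoir bounded.

**Lemma 4.2.** For either feedback there are positive constants $\theta,\gamma_1,T_1,C_2$, depending on $\varepsilon$ but not on $\sigma$, with the following property. Put $t_k=kT_1$. There are $\mathcal F_{t_k}$-measurable variables $H_k\ge0$, with $H_0\le C_2|X(0)|^2$, such that:

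(a) $\mathbb E[e^{\theta H_{k+1}}\mid\mathcal F_{t_k}]\le\frac12e^{\theta H_k}+C_2$;

(b) $\mathbb E[|X(t)|^2\mid\mathcal F_{t_k}]\le C_2(1+H_k)$ for $t_k\le t\le t_{k+1}$;

(c) almost surely, if $t\ge t_k$ and $\sigma_s=0$ for $t_k\le s<t$, then $|X(t)|^2\le C_2e^{\theta H_k-\gamma_1(t-t_k)}$.

**Proof.** *Step 1: a pathwise bound.* When $M>Y^2$ we have $|X|^2<3M$, so $n_j=0$ for every $j$ with $|Z_j|^2\ge\frac34M$. On this open set of times $M$ is therefore locally Lipschitz, and almost everywhere
$$
\dot M=\frac{(Y^2-3)M}{6(1+|X|^2)}\le\frac{(Y^2-1)M}{6(1+M)} .
$$
With $\Gamma(x)=xe^x$, this says that $\frac d{dt}\log\Gamma(M)\le\frac16(Y^2-1)$. Integrate from the last time in $[a,t]$ at which $M\le Y^2$, or from $a$ if there is none. We obtain an analogue of Loynes' formula for a queue [12]:
$$
\Gamma(M(t))\le\max\Big\{\Gamma(M(a))\,e^{\frac16\int_a^t(Y^2-1)dr},\ \sup_{a\le s\le t}\Gamma(Y(s)^2)\,e^{\frac16\int_s^t(Y^2-1)dr}\Big\}. \tag{4.5}
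$$
Put $G=\log^+\Gamma(M)$. We will use the bounds $x-1\le\log^+\Gamma(x)\le2x$.

*Step 2: a recursion.* For $t\ge t_k$ write $Y=Y_k+\xi$, where $\xi(t)=\int_{t_k}^t\sigma_s\phi(t,s)\cdot d\mathbf W_s$. Define
$$
\|y\|_k^2=\int_{t_k}^\infty e^{\gamma(t-t_k)}(y^2+\dot y^2)\,dt,\qquad U_k=\|Y_k\|_k^2,\qquad H_k=G(t_k)+80U_k .
$$
Then $Y_k(t)^2\le U_ke^{-\gamma(t-t_k)}$ and $\int_{t_k}^\infty Y_k^2dt\le U_k$. By (4.3), $H_0\le C|X(0)|^2$. With the integrals and the supremum taken over $[t_k,t_{k+1}]$, set
$$
\Phi_1=\tfrac16\int\big(\tfrac98\xi^2-1\big)dt,\qquad\Phi_2=3\sup\xi^2+\int\xi^2dt,\qquad\Phi_3=\|Y_{k+1}-Y_k\|_{k+1}^2 .
$$
Since $Y^2\le\frac98\xi^2+9Y_k^2$, (4.5) gives
$$
G(t_{k+1})\le\max\{G(t_k)+\Phi_1,\ \Phi_2\}+20U_k .
$$
It also gives $|X(t)|^2\le C(1+H_k+\Phi_2)$ on $[t_k,t_{k+1}]$. Moreover $U_{k+1}\le2e^{-\gamma T_1}U_k+2\Phi_3$. If $e^{-\gamma T_1}\le\frac18$, we conclude that
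$$
H_{k+1}\le\max\{H_k+\Phi_1,\ \tfrac12H_k+\Phi_2\}+160\,\Phi_3. \tag{4.6}
$$

*Step 3: exponential moments.* We first reduce to $\sigma\equiv1$ by a convex comparison of the kind used in [8]. Let $\mathbf W'$ be an independent Brownian motion. Then $\int_{t_k}^\cdot(\sigma\,d\mathbf W+\sqrt{1-\sigma^2}\,d\mathbf W')$ is a Brownian motion independent of $\mathcal F_{t_k}$. The integral of a deterministic kernel against $\sigma\,d\mathbf W$ is the conditional expectation, given $\mathcal F$, of its integral against this Brownian motion. Each $\Phi_i$ is a convex function of such integrals. By Jensen's inequality, its exponential moments given $\mathcal F_{t_k}$ are at most those for $\sigma\equiv1$.

For $\sigma\equiv1$ the process $\xi$ is Gaussian, and the following bounds hold uniformly in $k$ and $T_1$.

- By (4.3) and Schur's test, its covariance operator on $L^2(t_k,t_{k+1})$ has norm at most $C$. By (4.4), the trace is at most $\frac34T_1+C$.
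- On each unit interval $\mathbb E\sup\xi^2\le C$, because $d\xi=\phi(t,t)\cdot d\mathbf W+\big(\int_{t_k}^t\partial_t\phi\cdot d\mathbf W\big)dt$.
- By (4.3), $\mathbb E\Phi_3\le C$.

Since $\frac98\cdot\frac34<\frac78$, Lemma 2.1(ii)-(iii) gives $\theta\in(0,1)$, independent of $T_1$, such that
$$
\mathbb Ee^{2\theta\Phi_1}\le Ce^{-\theta T_1/24},\qquad\mathbb Ee^{2\theta\Phi_2}\le C(T_1),\qquad\mathbb Ee^{320\theta\Phi_3}\le2 .
$$
For the middle bound, the exponential of the supremum is bounded by a sum over unit intervals. Now fix $T_1$ large. By (4.6) and Cauchy-Schwarz,
$$
\mathbb E[e^{\theta H_{k+1}}\mid\mathcal F_{t_k}]\le\tfrac14e^{\theta H_k}+Ce^{\theta H_k/2},
$$
which implies (a). The bound on $\Phi_2$ gives (b).

In the situation of (c), $Y=Y_k$ on $[t_k,t]$. Then (4.5) gives $\Gamma(M(t))\le e^{H_k-\gamma(t-t_k)}$. Hence
$$
|X(t)|^2\le3\min\{1+H_k,\ e^{H_k-\gamma(t-t_k)}\}\le3(1+H_k)\,e^{\frac\theta2(H_k-\gamma(t-t_k))} .
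$$
This proves (c) with $\gamma_1=\theta\gamma/2$. ∎

**Theorem 4.1.** Let $\sigma\equiv1$ and $\varepsilon\le\varepsilon_0$, and let $X(0)$ be any admissible initial value.

(i) The feedback (4.1), which lies in $\mathcal U_{\ell-1}$, and the feedback (4.2), which lies in $\mathcal S_{\tau_\varepsilon-3}$, both give
$$
\sup_{t\ge0}\mathbb E|X(t)|^2<\infty .
$$

(ii) Every control in $\mathcal U_{\ell+C_1}$, and every control in $\mathcal S_{\tau_\varepsilon+C_1}$, gives
$$
\liminf_{t\to\infty}\frac1t\,\mathbb E|X(t)|^2\ge\frac1{C_0}.
$$

Thus the supremum of the delays at which the system can be kept bounded in mean square is $\ell+O(1)$ for the classes $\mathcal U_\tau$, and $\frac12\log(\ell\log\ell)+O(1)$ for the classes $\mathcal S_\tau$.

**Proof.** Lemma 4.2(a) gives $\mathbb E[e^{\theta H_k}\mid\mathcal F_0]\le e^{\theta H_0}+2C_2$. By Jensen's inequality, $\mathbb EH_k\le\mathbb EH_0+\theta^{-1}\log(1+2C_2)$. Now (i) follows from Lemma 4.2(b). For (ii), take $\varrho=\infty$ in (3.21). ∎

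**Remark 4.1.** Under the constant gain of [6], the mean solves $dm=(m-\alpha m(t-\tau))\,dt+\varepsilon\,dW^0$. For $\tau>1$ and any $\alpha$, the equation $\lambda=1-\alpha e^{-\lambda\tau}$ has a root with $\operatorname{Re}\lambda\ge0$ [9], so $\mathbb Em^2$ is unbounded. A periodic gain therefore raises the tolerable delay from at most $1$ to $\tau_\varepsilon-3$. Nonlinearity, memory and randomization together add at most a constant.

## 5 Stabilization

To make the origin an equilibrium, we now take
$$
\sigma(\mu)=\min\big\{1,\ (\mathbb W_2(\mu,\delta_0)-K)^+\big\}. \tag{5.1}
$$
Here $K=3C_2$, where $C_2$ is the larger of the two constants that Lemma 4.2 gives for (4.1) and (4.2). This is not circular, since $C_2$ does not depend on $\sigma$. The threshold $K$ depends on $\varepsilon$, but the Lipschitz constant does not. All coefficients vanish at $(0,\delta_0)$, so the system satisfies the hypotheses on the coefficients in [6, Theorem 5.1].

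In this section a control with delay $\tau$ must vanish on $[0,\tau)$, before the first observation arrives. This differs from [6], where the constant initial segment reveals $X(0)$ at time $0$. The restriction prevents the controller from cancelling the initial state before any noise has acted. Theorem 4.1 does not need it.

**Theorem 5.1.** Let $\sigma$ be given by (5.1) and let $\varepsilon\le\varepsilon_0$. There are $\gamma_2,r_0>0$, depending only on $\varepsilon$, such that the following hold.

(i) For every bounded admissible $X(0)$, each of the feedbacks (4.1) and (4.2) gives
$$
\limsup_{t\to\infty}\frac1t\log\mathbb E|X(t)|^2\le-\gamma_2 .
$$

(ii) Let $X(0)=(0,z)$ with $|z|\ge r_0$. Every control in $\mathcal U_{\ell+C_1}\cup\mathcal S_{\tau_\varepsilon+C_1}$ that vanishes on $[0,h)$ gives
$$
\inf_{t\ge0}\mathbb E|X(t)|^2\ge\frac{|z|^2}{2C_0}.
$$

Thus, among controls that vanish on $[0,\tau)$, the supremum of the delays that allow mean-square exponential stabilization from every bounded initial value is $\ell+O(1)$ for $\mathcal U_\tau$, and $\frac12\log(\ell\log\ell)+O(1)$ for $\mathcal S_\tau$.

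**Proof.** (i) Let $R_k=\mathbb E^1e^{\theta H_k}\ge1$ and $\nu=\inf\{k:R_k\le4C_2\}$. By Lemma 4.2(a), $\mathbb E[R_{k+1}\mid\mathcal F^0_{t_k}]\le\frac34R_k$ on $\{\nu>k\}$. Hence
$$
\mathbb P(\nu>k)\le\mathbb E[R_k;\,\nu>k]\le(3/4)^k\,\mathbb ER_0, \tag{5.2}
$$
and $\mathbb ER_0<\infty$ because $X(0)$ is bounded.

By Lemma 4.2(c), at time $t_\nu$ and for as long afterwards as $\sigma$ has stayed zero,
$$
\mathbb W_2(\mu_t,\delta_0)^2=\mathbb E^1|X(t)|^2\le4C_2^2\,e^{-\gamma_1(t-t_\nu)}<K^2 .
$$
By continuity, $\sigma_t=0$ for all $t\ge t_\nu$, so this bound holds for all such $t$. For $t_k\le t<t_{k+1}$, Lemma 4.2(b) now gives
$$
\mathbb E|X(t)|^2\le C\,\mathbb E[R_k;\,\nu>k]+4C_2^2\sum_{j\le k}\mathbb P(\nu=j)\,e^{-\gamma_1(t-t_j)} .
$$
By (5.2), the right side decays exponentially at a rate independent of $X(0)$.

(ii) Let $\varrho=\inf\{t:\mathbb E^1|X(t)|^2\le(K+1)^2\}$. Then $\sigma_t=1$ for $t<\varrho$, and
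$$
\mathbb E|Z(\varrho\wedge T)|^2\le(K+1)^2+\mathbb E|X(T)|^2 .
$$
So (3.21) gives $|z|^2\le C_0\,\mathbb E|X(T)|^2+C_0(K+1)^2+C_\varepsilon$ for all $T$. Take $r_0^2=2C_0(K+1)^2+2C_\varepsilon$.

The last assertion follows because both feedbacks vanish on $[0,\tau)$ and $h\le\tau_\varepsilon+C_1\le\ell+C_1$. ∎

**Example 5.1.** Let $0<\tau_0<\tau_1$ be arbitrary. Choose $\varepsilon\le\varepsilon_0$ with $(\ell-1)/(\tau_\varepsilon+C_1)\ge\tau_1/\tau_0$, and put $\lambda=(\tau_\varepsilon+C_1)/\tau_0$. The process $X(\lambda t)$ solves an equation of the form (1.1) with coefficients $\lambda f,\sqrt\lambda\,g,\sqrt\lambda\,g^0$, and all delays are divided by $\lambda$.

With $\sigma\equiv1$, a law-dependent feedback with delay $\tau_1$ keeps this equation bounded in mean square from every admissible initial value. No state-only control with delay $\tau_0$ does so from any. With $\sigma$ as in (5.1), the same pair of delays separates the two classes for stabilization in the sense of Theorem 5.1.

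## 6 Conclusions

For small delays, [6] shows that the conditional law can be left out of the controller. Our example shows that this does not extend to the full range of delays at which control is possible. With a fixed Lipschitz constant, law-dependent feedback keeps the example bounded up to a delay $\ell+O(1)$, and the best state-only control only up to $\frac12\log(\ell\log\ell)+O(1)$. The same holds for exponential stabilization of a variant, with bounded initial values and controls that start at time $\tau$.

The example is built for this purpose, and its constants are not optimized. We leave open whether the gap occurs for scalar equations, and whether some equation tolerates every delay when the law is observed but only a finite delay when it is not.

## References

[1] J. Arabneydi, A. Mahajan, Team-optimal solution of finite number of mean-field coupled LQG subsystems, arXiv:2012.02052.

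[2] E. Bayraktar, A. D. Kara, Mean-field control with a common hidden state under decentralized observations, arXiv:2606.19639.

[3] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[4] R. Carmona, F. Delarue, *Probabilistic Theory of Mean Field Games with Applications II*, Springer, 2018.

[5] D. G. Chapman, H. Robbins, Minimum variance estimation without regularity assumptions, *Ann. Math. Statist.* 22 (1951), 581-586.

[6] X. Chen, X. Li, C. Yuan, The delay feedback control for the McKean-Vlasov stochastic differential equations with common noise, arXiv:2311.11703.

[7] J. Ding, Y. Peres, G. Ranade, A. Zhai, When multiplicative noise stymies control, arXiv:1612.03239.

[8] B. Hajek, Mean stochastic comparison of diffusions, *Z. Wahrsch. Verw. Gebiete* 68 (1985), 315-329.

[9] N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, *J. London Math. Soc.* 25 (1950), 226-232.

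[10] J. Hu, W. Liu, F. Deng, X. Mao, Advances in stabilisation of hybrid stochastic differential equations by delay feedback control, arXiv:1907.12080.

[11] T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, *IEEE Trans. Control Syst. Technol.* 14 (2006), 974-977.

[12] R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, *Proc. Cambridge Philos. Soc.* 58 (1962), 497-520.

[13] X. Ma, Q. Qi, X. Li, H. Zhang, Optimal control and stabilization for linear continuous-time mean-field systems with delay, arXiv:2010.08069.

[14] A. Manitius, A. Olbrot, Finite spectrum assignment problem for systems with delays, *IEEE Trans. Automat. Control* 24 (1979), 541-552.

[15] X. Mao, J. Lam, L. Huang, Stabilisation of hybrid stochastic differential equations by delay feedback control, *Systems Control Lett.* 57 (2008), 927-935.

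[16] G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004), 413-436.

[17] G. Velho, R. Bonalli, J. Auriol, I. Boussaada, Mean-covariance steering of a linear stochastic system with input delay and additive noise, arXiv:2311.14121.

[18] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6 (1968), 131-147.

[19] H. Wu, J. Hu, S. Gao, C. Yuan, Stabilization of stochastic McKean-Vlasov equations with feedback control based on discrete-time state observation, arXiv:2110.11544.

[20] H. Zhang, J. Xu, Control for Itô stochastic systems with input delay, *IEEE Trans. Automat. Control* 62 (2017), 350-365.
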